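\documentclass[11pt]{article}
\usepackage[letterpaper, margin = 1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{amsthm, mathtools, amssymb, enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\df}{\mathrm{def}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\set}[1]{\left\{#1\right\}}

\title{No Choice of Radius Makes $C^{1,1}(\R^d)$ Regression\\ Minimax in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares over the functions with $\Lip(\nabla f) \leq M$ is a convex program whose size is polynomial in both the sample size $n$ and the dimension $d$. Gustafson, Hirn, Mohammed, Narayanan and Xu proposed this estimator and proved that it is consistent when the radius $M$ grows with $n$ at a suitable rate. We ask whether some choice of $M$ attains the minimax rate $n^{-4/(d+4)}$.

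We prove that in high dimensions none does. For uniform design, Gaussian noise and $d \geq 46$, there is a regression function in the unit ball of $C^{1,1}$ at which, with probability tending to one, the mean squared error at the design points exceeds the minimax rate by a power of $n$ for all $M$ simultaneously. The same bound holds in $L^2$ for all $M \leq n^{2/d}$. The result covers structural risk minimization with any penalty, and even a radius chosen by an oracle. As $d \to \infty$, the best exponent that tuning can achieve is at most $(3.6+o(1))/d$, against the minimax exponent $(4+o(1))/d$. For every $d \geq 5$, a radius of size $n^{o(1)}$ cannot improve the exponent $2/d$. The proof uses Wells' construction to show that a function which fits the noise almost optimally cannot also follow a slowly varying signal.
\end{abstract}

\section{Introduction}

To fit a smooth function to data, one chooses a measure of smoothness and then decides how much roughness to allow. Let $E = \set{x_1, \ldots, x_n} \subset \R^d$ carry responses $y_1, \ldots, y_n$, and measure smoothness by the Lipschitz constant of the gradient in the Euclidean norm. The estimator may be written in constrained form,
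\begin{equation}\label{eq:lse}
\widehat f_M \in \operatorname*{arg\,min}_{f \in C^1(\R^d)} \; \frac1n \sum_{i=1}^n (y_i - f(x_i))^2 \quad \text{subject to} \quad \Lip(\nabla f) \leq M,
\end{equation}
or in penalized form, by adding a nondecreasing function of $\Lip(\nabla f)$ to the empirical risk. A penalized minimizer solves \eqref{eq:lse} for its own value of $\Lip(\nabla f)$. Thus penalization, cross-validation and structural risk minimization all return a point on the path $M \mapsto \widehat f_M$.

This path can be computed. The exact extension theorems of Wells \cite{wells} and Le Gruyer \cite{legruyer} reduce the constraint to inequalities between pairs of sample points, and Herbert-Voss, Hirn and McCollum \cite{hhm} turned them into an interpolation algorithm. Gustafson et al.\ \cite{ghmnx} passed to noisy data. They solved \eqref{eq:lse} by a cutting-plane method, and proved consistency with $M$ growing as a power of $n$. Their work leaves open whether the path contains an estimator with the optimal rate.

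In this paper we show that in high dimensions it does not. Throughout, $d \geq 5$, the $x_i$ are independent and uniform on the unit ball $B^d$, and $y_i = f^*(x_i) + \xi_i$ with independent standard Gaussian noise. We write $\|f\|_n^2 = n^{-1}\sum_i f(x_i)^2$, and set
\begin{equation}\label{eq:pq}
p := 9 + \frac{60}{d-4}, \qquad q := \frac{pd}{d-4}.
\end{equation}
Our main result, Theorem \ref{thm:main}, gives for each $\alpha > \frac4d \cdot \frac{q}{q+1}$ functions $f^* = f^*_n$ of $C^{1,1}$ norm at most one such that
\[
\mathbb{P}\Big[\inf_{M \geq 0} \|\widehat f_M - f^*\|_n^2 \geq n^{-\alpha}\Big] \longrightarrow 1.
\]
For $d \geq 46$ we may take $\alpha < 4/(d+4)$. We do not claim that $46$ is the smallest such dimension.

The paper is organized as follows. Section \ref{sec:rates} reviews what is known about rates, and Section \ref{sec:wells} records the facts we need about Wells' construction. Sections \ref{sec:complexity}--\ref{sec:insert} study the functions that correlate best with the noise. Section \ref{sec:risk} deduces the risk bounds, and we end with a discussion.

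\subsection{Rates for Least Squares over Smoothness Classes}\label{sec:rates}

The minimax squared error over the unit ball of $C^{1,1}$ has order $n^{-4/(d+4)}$ \cite{stone}. For $d \geq 5$ the entropy integral of this class diverges, and the general bound of Birg\'e and Massart \cite{bm} for least squares gives only $n^{-2/d}$. Birg\'e and Massart showed on specially constructed classes that such a gap can be real. Entropy alone does not decide the matter. Least squares is optimal up to logarithms for several large classes \cite{han}, and it is suboptimal for convex functions on polytopes \cite{kggs} and for convex bodies \cite{krg}. Kur, Putterman and Rakhlin \cite{kpr} proved that any suboptimality must come from bias. Recent preprints study the risk and bias of convex and Lipschitz least squares \cite{pre1, pre2}, and the suboptimality of Lipschitz least squares in the supremum norm \cite{pre3}.

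To our knowledge, these lower bounds all concern a class that stays fixed as $n$ grows. A tuned radius is a different problem. When $M$ is large, $f^*$ lies deep inside the constraint set and the bias may shrink, while the noise fitted at the scale of the sample spacing has squared size only $M^2 n^{-4/d}$. The latter is \emph{below} the minimax rate until $M$ reaches a positive power of $n$. We therefore need a bias bound that survives when the curvature of $f^*$ is a polynomially small fraction of the curvature allowed, with an exponent that does not grow with $d$.

\subsection{Wells' Construction and the Midpoint Gap}\label{sec:wells}

Let $\mK := \set{u \in C^1(\R^d) \mid \Lip(\nabla u) \leq 1}$, and write $J_a u(z) = u(a) + \nabla u(a) \cdot (z-a)$. For $u \in \mK$ we have $|u(z) - J_a u(z)| \leq \frac12|z-a|^2$. We use Wells' theorem in the form given by Azagra, Le Gruyer and Mudarra \cite{alm}, where $\mathrm{conv}$ denotes the convex envelope.

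\begin{thm}[Wells; Azagra, Le Gruyer and Mudarra]\label{thm:wells}
Let $A \subset \R^d$ be finite and nonempty, and let $u \in \mK$. Then
\[
\mE_A u := \mathrm{conv}\Big( \min_{a \in A} \big[J_a u + \tfrac12|\cdot - a|^2\big] + \tfrac12|\cdot|^2 \Big) - \tfrac12|\cdot|^2
\]
is the largest function in $\mK$ that has the same values and gradients as $u$ on $A$.
\end{thm}

In particular $\mE_A u$ decreases as $A$ grows, and $0 \leq \mE_A u - u \leq \mathrm{dist}(\cdot, A)^2$. The function inside the envelope is continuous and superlinear, so the envelope is attained. Hence for each $x$ there are finitely many triples $(\theta_k, a_k, z_k)$, with $\theta_k > 0$, $a_k \in A$, $\sum \theta_k = 1$ and $\sum \theta_k z_k = x$, such that
\[
\mE_A u(x) = \sum_k \theta_k \big[ J_{a_k} u(z_k) + \tfrac12|z_k - a_k|^2 + \tfrac12|z_k - x|^2 \big].
\]
We call these triples a \emph{certificate} for $u$ at $x$. A segment is \emph{extremal} for a function if the second derivative along it is identically $1$ or identically $-1$.

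\begin{lem}\label{lem:cert}
Let $(\theta_k, a_k, z_k)$ be a certificate for $u$ at $x$.
\begin{enumerate}[label=(\roman*)]
\item The segments $[x, z_k]$ and $[z_k, a_k]$ are extremal for $\mE_A u$.
\item For every $w \in \mK$, we have $w(x) \leq \mE_A u(x) + \sum_k \theta_k J_{a_k}(w-u)(z_k)$.
\item If $u + v$ and $u - v$ lie in $\mK$, then $\mE_A u(x) - u(x) \geq \frac14 \min_k |\nabla v(a_k) - \nabla v(x)|^2$.
\end{enumerate}
\end{lem}

\begin{proof}
For $w \in \mK$, the quadratic
\[
z \mapsto \big[J_{a_k} w(z) + \tfrac12|z - a_k|^2\big] - \big[J_x w(z) - \tfrac12|z-x|^2\big]
\]
is nonnegative, since $w(z)$ lies between the two brackets. Let $S_k(w)$ be its value at $z_k$. As $\sum \theta_k z_k = x$,
\begin{equation}\label{eq:slack}
\sum_k \theta_k S_k(w) = \mE_A u(x) - w(x) + \sum_k \theta_k J_{a_k}(w-u)(z_k),
\end{equation}
which gives (ii). For $w = \mE_A u$ every $S_k(w)$ vanishes. Both Taylor inequalities are then equalities at $z_k$, which gives (i).

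The quadratic has leading term $|z|^2$, so its value at any point is at least a quarter of its squared gradient there:
\[
S_k(w) \geq \tfrac14|\nabla w(a_k) - \nabla w(x) + 2z_k - a_k - x|^2.
\]
Since $S_k$ is affine in $w$, averaging over $w = u \pm v$ yields $S_k(u) \geq \frac14|\nabla v(a_k) - \nabla v(x)|^2$. Now (iii) follows from \eqref{eq:slack} with $w = u$.
\end{proof}

\section{\boldmath{$\dot C^{1,1}$} Regression with a Tuned Radius}

We dilate space so that the design has density one. From now on the $x_i$ are uniform on $\Omega := \Lambda B^d$, where $|\Omega| = n$, so that $\Lambda \asymp n^{1/d}$. The constraint in \eqref{eq:lse} becomes $f \in M\Lambda^{-2}\mK$. We identify a function with its vector of sample values, and write
\[
\ip{y}{u} := \sum_i y_i u(x_i), \qquad \mK_0 := \set{u \in \mK \mid J_0 u = 0}, \qquad Z(y) := \max_{u \in \mK_0} \ip{y}{u}.
\]
Functions in $\mK_0$ are bounded by $\Lambda^2$ on $\Omega$. Maximizers are chosen measurably, and otherwise arbitrarily. Second differences are denoted by $\Delta_z u(x) := u(x+z) - 2u(x) + u(x-z)$.

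Fix $0 < \gamma < 2/(d(q+1))$. Constants $c, C > 0$ depend only on $d$ and $\gamma$, and $n$ is large. Set
\[
t := n^{-\gamma}, \qquad H := \big(t^{q-1} n^{-2/d}\big)^{1/4}, \qquad R := H\Lambda, \qquad \mu := t^{p-1}/R^2.
\]
The bound on $\gamma$ gives $t^{q+1}\Lambda^2 \geq n^c$. Since $tR^2 \asymp (t^{q+1}\Lambda^2)^{1/2}$ and $t^p \geq \Lambda^{-2(d-4)/d}$, we have
\begin{equation}\label{eq:scales}
tR^2 \geq n^c, \qquad R = o(\Lambda), \qquad \sqrt n\, \Lambda^2 \leq n^{1-c}\, t^p.
\end{equation}
Fix a nonzero smooth function $0 \leq \zeta \leq 1$ supported in $\frac14 B^d$, and define
\[
\psi(x) := \zeta(x/\Lambda)\cos(x \cdot e_1/R), \qquad g := -R^2 \Delta_{e_1}\psi.
\]
Then $g = \psi + o(1)$ uniformly, $|\nabla g| \leq C$, and $\int g u = -R^2 \int \psi\, \Delta_{e_1} u$ for continuous $u$.

The main step is Theorem \ref{thm:smooth}, which says that adding $\mu g$ to the noise barely increases $Z$. To prove it we compare the maximizers for $\xi + \nu g$ and $\xi - \nu g$, where $0 \leq \nu \leq \mu$. If their difference is curved, Lemma \ref{lem:cert} lets us raise their midpoint between the sample points. Observations with small positive noise can then be fitted better, which is incompatible with near-optimality. This is a form of the sprinkling method from percolation theory. There are two obstacles. Certificates may involve very many sample points, which we address in Section \ref{sec:stretch}. The maximizers also depend on the observations that we wish to exploit, which we address in Sections \ref{sec:loose} and \ref{sec:insert}.

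The proof uses the auxiliary parameters
\begin{equation}\label{eq:params}
S := t^{-9/(d-4)}, \qquad \delta := \frac tS, \qquad \varepsilon := \frac{\delta}{600}, \qquad h := \frac{t^3}{S^2 \log n}, \qquad \tau := \frac{h}{12\, r_1}.
\end{equation}
Here $r_0 := S^{1/d}$, and $r_1$ is the least number $2^j r_0$ with $r_1^d \geq S/t$. The numbers $r_0, 2r_0, \ldots, r_1$ are called \emph{admissible radii}. Since $S/t^2 \leq t^{-q} \leq \Lambda^2$, we have $r_1^d \leq nt$ and $r_1 = o(\Lambda)$. Also $r_1^2 \leq Ct^{-4/(d-4)}$, so that $\tau^2\delta^2 \geq c\,t^{8+58/(d-4)}/\log^2 n$. By the choice of $p$,
\begin{equation}\label{eq:margin}
t^{p-1} = o(\tau^2\delta^2), \qquad \text{and hence} \qquad \mu = o(\tau/r_1).
\end{equation}

Call a sample point \emph{solitary} if no other lies within distance one. We call the design \emph{regular} if the following hold:
\begin{itemize}
\item every ball of radius $\rho \geq \log n$ centered in $\Omega$ contains between $1$ and $C\rho^d$ sample points;
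\item every unit ball contains at most $\log n$ sample points;
\item every cube $Q \subset \Omega$ of side at least $\log n$ contains at least $c|Q|$ solitary points.
\end{itemize}
By Poissonization, Chernoff's bound and a union bound, the design is regular with probability at least $1 - 1/n$. These statements, and the lemmas of Sections \ref{sec:complexity}--\ref{sec:loose}, hold equally for a sample of $n-1$ points in $\Omega$. The concentration, symmetrization and chaining inequalities that we use can be found in \cite{blm}.

\subsection{Gaussian Complexity of Perturbed Classes}\label{sec:complexity}

We first show that large amplitudes do not help to fit the noise, and neither does moving the center of the Hessian constraint. The combination of a covering with concentration is close in spirit to the variance bound of \cite{kpr}. Let $Z_s := \sup\set{\ip{\xi}{u} \mid u \in \mK, \ |u| \leq s \text{ on } \Omega}$.

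\begin{lem}\label{lem:complexity}
Let $1 \leq s \leq \Lambda^2$.
\begin{enumerate}[label=(\roman*)]
\item $\E Z(\xi) \leq \E Z_s + Cns^{1-d/4}$. In particular, $\E Z(\xi) \leq Cn$.
\item Fix $C_0 \geq 1$. Let $\mathcal W$ be a finite set of measurable symmetric matrix fields of operator norm at most $C_0$, with weights $\pi_W > 0$ of sum at most one. Let $\mK_W$ consist of the functions with Lipschitz gradient such that $\|D^2 u - W\| \leq 1$ almost everywhere and $|u| \leq C_0\Lambda^2$ on $\Omega$. Then for $\lambda > 0$, with $C$ depending also on $C_0$,
\[
\E \max_{W \in \mathcal W} \Big[ \sup_{u \in \mK_W} \ip{\xi}{u} - \lambda \log\frac1{\pi_W} \Big] \leq \E Z(\xi) + Cns^{1-d/4} + \frac{ns^2}{2\lambda}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
Condition on the design. All the classes $\mK_W$ lie in $\set{u \in (C_0+1)\mK \mid |u| \leq C_0\Lambda^2 \text{ on } \Omega}$. By \cite[Theorem 2.7.1]{vw} and scaling, this class has metric entropy at most $Cn\eta^{-d/2}$ at accuracy $\eta$ in the supremum norm on $\Omega$. Let $\mathcal G$ be a maximal $s$-separated subset. Since $d > 4$, Dudley's integral gives
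\begin{equation}\label{eq:dudley}
\E \max_{u_* \in \mathcal G} \ip{\xi}{u_*} \leq C\sqrt n \int_0^\infty \big(n \max(\eta, s)^{-d/2}\big)^{1/2} d\eta \leq Cns^{1-d/4}.
\end{equation}
Discarding empty sets, put
\[
Y_{W,u_*}(\xi) := \sup\set{\ip{\xi}{u - u_*} \mid u \in \mK_W,\ |u - u_*| \leq s \text{ on } \Omega}, \qquad Y_W := \max_{u_* \in \mathcal G} Y_{W,u_*}.
\]
Half the difference of two competitors for $Y_{W,u_*}$ is a competitor for $Z_s$. Hence $Y_{W,u_*}(\xi) + Y_{W,u_*}(-\xi) \leq 2Z_s$, and so $\E Y_{W,u_*} \leq \E Z_s$. These functions of $\xi$ are $s\sqrt n$-Lipschitz. Gaussian concentration therefore gives
\[
\E Y_W \leq \E Z_s + s\sqrt{2n\log|\mathcal G|} \leq \E Z_s + Cns^{1-d/4}.
\]
Since $\ip{\xi}{u} \leq Y_W + \max_{\mathcal G} \ip{\xi}{u_*}$ on $\mK_W$, the case $W = 0$ proves (i).

The function $Y_W$ is also $s\sqrt n$-Lipschitz, so
\[
\E \max_W \Big[ Y_W - \lambda \log\frac1{\pi_W} \Big] \leq \lambda \log \sum_W \pi_W \E e^{Y_W/\lambda} \leq \max_W \E Y_W + \frac{ns^2}{2\lambda}.
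\]
Finally, a competitor $u$ for $Z_s$ has $u - J_0 u \in \mK_0$ and $|J_0 u| \leq 2\Lambda^2$ on $\Omega$. Affine functions form a space of dimension $d+1$, so $\E Z_s \leq \E Z(\xi) + C\sqrt n\Lambda^2 \leq \E Z(\xi) + Cns^{1-d/4}$. This proves (ii).
\end{proof}

\subsection{Long Extremal Segments Are Rare}\label{sec:stretch}

Let $\kappa > 0$ be a small constant, to be fixed in the next proof. We say that $u \in \mK$ is \emph{$r$-stretched at $x$} if $|\Delta_{re} u(z)| \geq (1-\kappa)r^2$ for some $z \in B(x, 5r)$ and some unit vector $e$. A function fits the noise poorly where it is stretched, and this leads to the following bound.

\begin{lem}\label{lem:stretch}
Let $u \in \mK_0$ be random, with $\E[Z(\xi) - \ip{\xi}{u}] \leq nt$. For every admissible radius $r$,
\[
\E\, \big|\set{x \in \tfrac12\Omega \mid u \text{ is $r$-stretched at } x}\big| \leq Cn\Big(t + \frac{S}{r^d \log n}\Big).
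\]
\end{lem}

\begin{proof}
Put $\ell := \sqrt\kappa\, r$, $b := r\,t^{1/(2d(d-4))}$ and $s := t^{-4/(d-4)}$. Consider the cubes $Q$ of a grid of side $\ell$ that meet $\frac23\Omega$. In Steps 1 and 2 the constants do not depend on $\kappa$.

\emph{Step 1: degenerate cubes.} Suppose that $\Delta_{re}u(z) \geq (1-\kappa)r^2$; the other sign is symmetric. The function $\varphi := \frac12|\cdot|^2 - u$ is convex. Thus $\sigma := \Delta_{re}\varphi$ is nonnegative, with $\Lip(\nabla\sigma) \leq 4$ and $\sigma(z) \leq \ell^2$. Nonnegativity implies $|\nabla\sigma|^2 \leq 8\sigma$, whence
\[
\sigma(z') \leq 2\sigma(z) + 4|z'-z|^2 \leq C\ell^2 \qquad \text{for } |z' - z| \leq 4\sqrt d\,\ell.
\]
By convexity, the increase of $\partial_e\varphi$ from $z' - re/2$ to $z' + re/2$ is at most $2\sigma(z')/r \leq C\sqrt\kappa\,\ell$.

Let $B_Q$ be the ball of radius $3\sqrt d\,\ell$ concentric with $Q$. Call $Q$ \emph{degenerate} for $u$ if, for some $e$ and some sign, the slope of $\frac12|\cdot|^2 \pm u$ varies by at most $C\sqrt\kappa\,\ell$ along each chord of $B_Q$ parallel to $e$. We have shown, for small $\kappa$, that every point of $\frac12\Omega$ at which $u$ is stretched lies within $5r$ of a degenerate cube.

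\emph{Step 2: comparison on one cube.} Let $\set{\varphi_z}$ be a standard smooth partition of unity subordinate to a lattice of balls $B(z,b)$. Put $Tu := \sum_z \varphi_z \Pi_z u$, where $\Pi_z$ is the $L^2(B(z,b))$ projection onto affine functions. Then $|Tv(x)| \leq C\sup_{B(x,2b)}|v|$ for all $v$, and for $u \in \mK$,
\[
|u - Tu| \leq Cb^2, \qquad |\nabla(u - Tu)| \leq Cb, \qquad \|D^2 Tu\| \leq C.
\]
Let $\chi_Q$ be the $k$th power of a smooth cutoff with values in $[0,1]$, equal to one on $Q$ and supported in $3Q$. The constant $k$ is so large that $(b/\ell)^k \leq n^{-2}$.

Suppose the design is regular. Fix a bump in $\mK$ that is positive at the origin and supported in $B(0,1/2)$. Place a copy at each solitary point in the middle half of $Q$, with the sign of its noise. This gives $\phi_Q \in \mK$, supported in $Q$, such that
\begin{equation}\label{eq:bumps}
\ip{\xi}{\phi_Q} \geq c_0 \ell^d
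\end{equation}
outside an event of probability $\exp(-n^c)$. We claim that, for small $\kappa$ and outside another such event,
\begin{equation}\label{eq:poor}
\ip{\xi}{\chi_Q(u - Tu)} \leq \tfrac12 c_0 \ell^d \quad \text{for all $u \in \mK_0$ for which $Q$ is degenerate.}
\end{equation}

The functions in \eqref{eq:poor} lie in $C\mK$ and are supported in $3Q$, so their entropy at accuracy $\eta$ is at most $C\ell^d\eta^{-d/2}$. At a fixed accuracy $\eta_0$ there is a better bound. Take $e$ from a net of $n^C$ directions, which changes slopes negligibly. By multilinear interpolation, $u$ is determined on $4Q$ up to $C\eta_0$ once it is known up to $\eta_0$ on a lattice of $C(\ell/\sqrt{\eta_0})^{d-1}$ chords parallel to $e$. On each chord, $\frac12|\cdot|^2 \pm u$ is an affine function plus a convex function of size $C\sqrt\kappa\,\ell^2$ and slope $C\sqrt\kappa\,\ell$. Bounded Lipschitz convex functions on $[0,1]$ have entropy $O(\eta^{-1/2})$ \cite{bronshtein}. Each chord therefore contributes at most $C\kappa^{1/4}\ell\,\eta_0^{-1/2} + C\log n$. For large $n$, the entropy of the class in \eqref{eq:poor} at accuracy $C\eta_0$ is thus at most $C\kappa^{1/4}\ell^d\eta_0^{-d/2}$.

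There are at most $C\ell^d$ sample points in $3Q$. The truncated Dudley integral bounds the conditional expectation of the supremum in \eqref{eq:poor} by
\[
C\ell^d\Big( \eta_0 + \int_{\eta_0}^\infty \min\big(\kappa^{1/8}\eta_0^{-d/4},\ \eta^{-d/4}\big)\, d\eta \Big).
\]
Choosing first $\eta_0$ and then $\kappa$ small makes this at most $c_0\ell^d/4$. The supremum is $Cb^2\ell^{d/2}$-Lipschitz in $\xi$, and $\ell^d/b^4 \geq n^c$, so \eqref{eq:poor} follows by concentration. We now regard $\kappa$ as fixed.

\emph{Step 3: modifying $u$.} With probability at least $1 - 2/n$, both \eqref{eq:bumps} and \eqref{eq:poor} hold for all $Q$. On this event, choose a maximal family of cubes degenerate for $u$ whose dilates $4Q$ are disjoint. Off the event, choose the empty family. Let $m$ be the size of the family. By Step 1, the volume in the lemma has expectation at most $C\,\E m\ell^d + 2$.

Let $\chi$ and $\phi$ be the sums of $\chi_Q$ and $\phi_Q$ over the family, and put
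\[
\widetilde u := u - \chi\,(u - Tu) + \phi, \qquad \text{so that} \qquad \ip{\xi}{\widetilde u} \geq \ip{\xi}{u} + \tfrac12 c_0 m\ell^d.
\]
On the chosen cubes, $D^2\widetilde u - \chi D^2 Tu = D^2\phi$ has norm at most one. Elsewhere, Young's inequality gives
\[
\|D^2\widetilde u - \chi D^2 Tu\| \leq 1 - \chi + C\chi^{1-1/k}\,\frac b\ell + C\chi^{1-2/k}\,\frac{b^2}{\ell^2} \leq 1 + C\Big(\frac b\ell\Big)^k \leq 1 + \frac1n.
\]
The field $\chi D^2 Tu$ is determined by the list of $m$ cubes and by $Cm(r/b)^d$ coefficients of size at most $C\Lambda^2$. For each $m$, these fields therefore have a deterministic $1/n$-net of log-cardinality at most $Cm(r/b)^d\log n$. Divide the elements of the nets by $1 + 2/n$, and give the $m$th net total weight $2^{-m-1}$, spread evenly. Then $\widetilde u/(1+2/n)$ belongs to some $\mK_W$ with $\log(1/\pi_W) \leq C(m+1)(r/b)^d\log n$. This division changes $\E\ip{\xi}{\widetilde u}$ by at most $C\Lambda^2 \leq nt$.

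Apply Lemma \ref{lem:complexity}(ii) with $\lambda = c\,b^d/\log n$, where $c$ is so small that $\lambda\log(1/\pi_W) \leq \frac14 c_0(m+1)\ell^d$. Since $s^{1-d/4} = t$ and $\ell^d \leq nt$, the hypothesis on $u$ gives
\[
\E m\ell^d \leq Cnt + Cns^2 b^{-d}\log n.
\]
The lemma follows because $s^2 b^{-d} = S r^{-d}\, t^{1/(2(d-4))}$.
\end{proof}

\subsection{Stability of the Optimal Jets}\label{sec:loose}

Fix $|\nu| \leq \mu$, and let $u^0 \in \mK_0$ attain $Z(\xi + \nu g)$. For $u \in \mK_0$, define the deficit and the displacement at $x_i$ by
\[
\df(u) := \ip{\xi + \nu g}{u^0 - u}, \qquad D_i(u) := |(u - u^0)(x_i)| + |\nabla(u - u^0)(x_i)|.
\]
We call $x_i$ \emph{loose} if some $u \in \mK_0$ has $\df(u) \leq h\varepsilon$ and $D_i(u) \geq \varepsilon$. If $x_i$ is not loose, then by moving along the segment from $u^0$ to $u$ we see that
\begin{equation}\label{eq:firm}
D_i(u) \leq \max\big(\varepsilon,\ \df(u)/h\big) \qquad \text{for all } u \in \mK_0.
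\end{equation}
The next lemma is a version of the isolation lemma of combinatorial optimization \cite{mvv, bv}. The randomness of $\xi_i$ controls the value at $x_i$, and the randomness of $x_i$ controls the gradient.

\begin{lem}\label{lem:loose}
The expected number of loose points in $\frac34\Omega$ is at most $Cn(h/\varepsilon)\log n$.
\end{lem}

\begin{proof}
We may disregard the points with $|\xi_i| > \log n$. Condition on all observations except the $i$th. Let $G(x,y)$ be the optimal value when $x_i = x$ and the $i$th coefficient $\xi_i + \nu g(x_i)$ equals $y$. If $x_i$ is loose, there are two functions of deficit at most $h\varepsilon$ whose values at $x_i$ differ by $\varepsilon/2$, or whose $j$th partial derivatives differ by $\varepsilon/(2\sqrt d)$ for some $j$.

In the first case, take $k = 6h$ and use the two functions as competitors at $y + k$ and $y - k$. This gives
\[
G(x, y+k) - 2G(x,y) + G(x,y-k) \geq k\varepsilon/2 - 2h\varepsilon = h\varepsilon.
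\]
The function $G$ is convex in $y$, so the left side is always nonnegative, and equals $\int (k - |y - y'|)_+\, \partial_y^2 G(x, dy')$. The Gaussian density changes by a bounded factor over intervals of length $k$ that meet $[-\log n, \log n]$. Also $\partial_y G = u^0(x_i)$ almost surely. By Gaussian integration by parts, the expectation of the left side over $|\xi_i| \leq \log n$ is at most $Ck^2\,\E[\xi_i u^0(x_i)]$. The sum over $i$ is at most $Ck^2\,\E Z(\xi) \leq Cnh^2$. By Markov's inequality, the first case contributes at most $Cnh/\varepsilon$ points.

In the second case we may take $x$ uniform and $y$ an independent standard Gaussian, because the true joint density is at most twice this one on the relevant range. The event $|y| \leq h$ has probability at most $h$. Fix $|y| > h$, put $k = 6\sqrt d\,h/|y|$, and consider
\[
G(x + ke_j, y) - 2G(x,y) + G(x - ke_j, y) + |y|k^2.
\]
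By Taylor's inequality this is always nonnegative, and in the second case it is at least $|y|k\varepsilon/(2\sqrt d) - 2h\varepsilon = h\varepsilon$. Integrate it in $x$ against a smooth cutoff at scale $\Lambda$ that equals one on $\frac34\Omega$ and is supported in $\frac78\Omega$, and move the second difference onto the cutoff. Since $|G(x,y) - G(x,0)| \leq |y|\Lambda^2$ and $G(x,0)$ does not depend on $x$, the integral is at most $Cn|y|k^2$. The conditional probability of the second case is therefore at most $Ch/(\varepsilon|y|)$. Integrating over $y$ and summing over $i$ and $j$ completes the proof.
\end{proof}

\subsection{Inserting One Observation}\label{sec:insert}

Fix $0 \leq \nu \leq \mu$ and the first $n-1$ observations, and write $\mE$ for $\mE_A$ with $A = \set{0, x_1, \ldots, x_{n-1}}$. Let $u^0_\pm$ be maximizers for $\xi \pm \nu g$ on these $n-1$ observations. We may assume that $u^0_\pm = \mE u^0_\pm$. Deficits and loose points refer to these two problems.

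Now fix $\xi_n \in [\tau, 2\tau]$, and let $u^x_\pm$ be maximizers for the full sample when $x_n = x$. Define
\[
v^0 := \tfrac12(u^0_+ - u^0_-), \qquad v^x := \tfrac12(u^x_+ - u^x_-), \qquad \bar u^x := \tfrac12(u^x_+ + u^x_-), \qquad \Gamma(x) := (\mE\bar u^x - \bar u^x)(x) \geq 0.
\]
We show that the new observation cannot avoid the midpoint gap as it moves along a segment.

\begin{lem}\label{lem:segment}
Let the first $n-1$ points form a regular design, let $x_0 \in \frac12\Omega$, and let $r$ be admissible. Suppose that neither of $u^0_\pm$ is $r$-stretched at $x_0$, and that no sample point in $B(x_0, 7r)$ is loose for either problem. Then, with $I := [x_0 - e_1, x_0 + e_1]$,
\[
\int_I \Gamma \geq c\,\delta^2\big( |\Delta_{e_1} v^0(x_0)| - Cr^d\delta \big).
\]
\end{lem}

\begin{proof}
In Steps 1--3 we fix a sign and omit it. The coefficient of the new observation is $y(x) = \xi_n \pm \nu g(x)$. By \eqref{eq:margin} it lies in $[\tau/2, 3\tau]$, and $|\nabla y| = o(\tau/r)$. The function $u^x$ attains
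\[
G(x) := \max_{u \in \mK_0} \big[ u(x) - \df(u)/y(x) \big].
\]

\emph{Step 1: certificates are short.} Let $u, u' \in \mK$, suppose that $|u - u^0| \leq 2\log^2 n$ on $B(x_0, 6r)$, and put $w := \frac12(u + u')$. By regularity, $0 \leq \mE w - w \leq \log^2 n$ on $\Omega$. Hence for $z \in B(x_0, 5r)$ and every unit vector $e$,
\[
|\Delta_{re}\, \mE w(z)| \leq \tfrac12(1-\kappa)r^2 + \tfrac12 r^2 + C\log^2 n < r^2.
\]
Thus $\mE w$ has no extremal segment of length $2r$ with midpoint in $B(x_0, 5r)$. By Lemma \ref{lem:cert}(i), every certificate for $w$ at a point $x \in I$ has $|z_k - x| < 2r$ and $|a_k - z_k| < 2r$. In particular, $a_k \in B(x_0, 5r)$.

\emph{Step 2: the old jets hardly move.} Let $x \in I$, and let $D$ be the maximum of $D_i(u^x)$ over the old sample points in $B(x_0, 7r)$. Apply Step 1 with $u = u' = u^0$. Optimality of $u^x$ and Lemma \ref{lem:cert}(ii) give
\[
0 \leq \df(u^x)/y(x) \leq u^x(x) - u^0(x) \leq 2rD.
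\]
Thus $\df(u^x) \leq 6\tau rD \leq hD/2$, and \eqref{eq:firm} forces $D \leq \varepsilon$. Consequently
\begin{equation}\label{eq:close}
\df(u^x) \leq 6\tau r\varepsilon, \qquad 0 \leq G(x) - u^0(x) \leq 2r\varepsilon.
\end{equation}
By Taylor's inequality at the nearest old point, $|u^x - u^0| \leq 2\log^2 n$ on $B(x_0, 6r)$. So Step 1 applies with $u = u^x$.

\emph{Step 3: the gradient at the new point is almost Lipschitz.} Let $x, x' \in I$, and put
\[
w := \tfrac12(u^x + u^{x'}), \qquad v := \tfrac12(u^x - u^{x'}), \qquad \beta := \tfrac12\big(\df(u^x) - \df(u^{x'})\big).
\]
The function $\mE w$ lies in $\mK_0$ and has the same deficit as $w$. Comparing $u^x$ with $\mE w$ at $x$, and $u^{x'}$ with $u^x$ at $x'$, we obtain
\[
v(x) - \beta/y(x) \geq \mE w(x) - w(x), \qquad -v(x') + \beta/y(x') \geq 0.
\]
By \eqref{eq:close}, $|\beta/y(x) - \beta/y(x')| \leq \varepsilon|x - x'|$. By Step 2, $|\nabla v| \leq \varepsilon$ at the points of $A \cap B(x_0, 5r)$. Adding the two inequalities and using Lemma \ref{lem:cert}(iii) yields
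\[
\tfrac14\big(|\nabla v(x)| - \varepsilon\big)_+^2 \leq \big(|\nabla v(x)| + \varepsilon\big)|x - x'| + \tfrac12|x - x'|^2.
\]
Hence $|\nabla v(x)| \leq 13|x - x'| + 3\varepsilon$, and so $|\nabla u^x(x) - \nabla u^{x'}(x')| \leq 27|x - x'| + 6\varepsilon$.

\emph{Step 4: a sweeping argument.} Set $V(x) := (\partial_1 v^x)(x)$ for $x \in I$. By Step 3,
\begin{equation}\label{eq:V}
|V(x) - V(x')| \leq 27|x - x'| + 6\varepsilon.
\end{equation}
For either sign $G$ is Lipschitz on $I$. Wherever it is differentiable, its derivative is that of the maximizing function, which by \eqref{eq:close} equals $(\partial_1 u^x)(x) + O(r\varepsilon)$. Integrating, and using \eqref{eq:close} again,
\[
\int_0^1 \big[ V(x_0 + \sigma e_1) - V(x_0 - \sigma e_1) \big]\, d\sigma = \Delta_{e_1} v^0(x_0) + O(r\varepsilon).
\]
So the interval $(\inf_I V, \sup_I V)$ has length at least $|\Delta_{e_1} v^0(x_0)| - Cr\varepsilon$.

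Let $\mathcal V := \set{\partial_1 v^0(a) \mid a \in A \cap B(x_0, 5r)}$, a set of at most $Cr^d$ numbers. Steps 1 and 2, together with Lemma \ref{lem:cert}(iii), show that
\[
\Gamma(x) \geq \tfrac14\big(\mathrm{dist}(V(x), \mathcal V) - \varepsilon\big)_+^2.
\]
The interval $(\inf_I V, \sup_I V)$ contains at least $(|\Delta_{e_1} v^0(x_0)| - Cr^d\delta)/(2\delta)$ numbers that are $\delta$-separated and at distance at least $2\delta$ from $\mathcal V$. Walk along $I$ in steps of length at most $\varepsilon$. By \eqref{eq:V}, $V$ comes within $33\varepsilon$ of each of these numbers, and it then stays within $66\varepsilon < \delta/9$ of that number on a subinterval of length $\varepsilon$. These subintervals are disjoint, and $\Gamma \geq \delta^2/4$ on each of them. This proves the lemma.
\end{proof}

We can now bound the response of $Z$ to a smooth perturbation.

\begin{thm}\label{thm:smooth}
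$\E Z(\xi + \mu g) \leq \E Z(\xi) + Cnt^p$.
\end{thm}

\begin{proof}
For $N \in \set{n-1, n}$, let $F_N(\nu)$ be $\E Z(\xi + \nu g)$ computed from the first $N$ observations. It is convex and even. Fix $\nu \in (0, \mu)$ at which both functions are differentiable. Let $u_\pm$ be maximizers for the full sample, with half-sum $\bar u$ and half-difference $v$. Then $F_n'(\nu) = \E\ip{g}{v}$, and $F_{n-1}'(\nu) = \pm\E\ip{g}{u^0_\pm} = \E\ip{g}{v^0}$.

\emph{Curvature.} By symmetrization, contraction and Lemma \ref{lem:complexity}(i),
\[
\E \sup_{u \in \mK_0} \Big| \ip{g}{u} - \frac Nn\int g u \Big| \leq Cn.
\]
Since $tR^2 \geq 1$, it follows that
\begin{equation}\label{eq:curv}
R^{-2} F_{n-1}'(\nu) \leq \E\int_{\Omega/2} |\Delta_{e_1} v^0| + Cnt.
\end{equation}
We have $|\Delta_{e_1} v^0| \leq 1$, so the right side is at most $Cn$. On the first $n-1$ observations, therefore,
\[
\E\big[Z(\xi) - \ip{\xi}{u^0_\pm}\big] = F_{n-1}(0) - F_{n-1}(\nu) + \nu F_{n-1}'(\nu) \leq Cn\mu R^2 \leq nt.
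\]
Thus Lemma \ref{lem:stretch} applies to $u^0_\pm$.

\emph{Lower bound on the gap.} For $x_0 \in \frac12\Omega$, let $r(x_0)$ be the least admissible radius at which neither of $u^0_\pm$ is stretched. Call $x_0$ \emph{bad} if there is no such radius, if $B(x_0, 7r_1)$ contains a point that is loose for either sign, or if the design is not regular. By Lemmas \ref{lem:stretch} and \ref{lem:loose} and by \eqref{eq:params}, the bad set has expected volume at most
\[
Cn\big(t + S r_1^{-d}\big) + Cr_1^d\, n (h/\varepsilon)\log n + 1 \leq Cnt.
\]
There are $O(\log n)$ admissible radii, so Lemma \ref{lem:stretch} also gives
\[
\E \int_{x_0 \text{ not bad}} r(x_0)^d\, dx_0 \leq nS + C\sum_{r \text{ admissible}} r^d\, n\Big(t + \frac{S}{r^d\log n}\Big) \leq CnS.
\]
Integrate Lemma \ref{lem:segment} over the points $x_0$ that are not bad. Using $S\delta = t$ and \eqref{eq:curv}, we get for each $\xi_n \in [\tau, 2\tau]$
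\begin{equation}\label{eq:gap_lower}
\E\int_\Omega \Gamma \geq c\,\delta^2\big(R^{-2}F_{n-1}'(\nu) - Cnt\big).
\end{equation}

\emph{Upper bound on the gap.} Let $\mathcal J := \set{j \mid \tau \leq \xi_j \leq 2\tau}$. Let $A'$ consist of the origin and the $x_i$ with $i \notin \mathcal J$, and let $A_j$ consist of the origin and the $x_i$ with $i \neq j$. For $j \in \mathcal J$ we have $A' \subset A_j$, and hence $\mE_{A'}\bar u \geq \mE_{A_j}\bar u$. As $\mE_{A'}\bar u \in \mK_0$,
\[
\tau\sum_{j \in \mathcal J} (\mE_{A_j}\bar u - \bar u)(x_j) \leq \ip{\xi}{\mE_{A'}\bar u - \bar u} \leq Z(\xi) - \ip{\xi}{\bar u} \leq \nu\ip{g}{v}.
\]
The last inequality holds because $Z(\xi) \leq \frac12[Z(\xi + \nu g) + Z(\xi - \nu g)] = \ip{\xi}{\bar u} + \nu\ip{g}{v}$.

Each $x_j$ has density $1/n$, and $\mathbb P[j \in \mathcal J] \geq c\tau$. The bound \eqref{eq:gap_lower} applies with any index $j$ in place of $n$. Taking expectations, we conclude that
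\[
c\,\tau^2\delta^2\big(F_{n-1}'(\nu) - CntR^2\big) \leq \nu R^2 F_n'(\nu) \leq t^{p-1}F_n'(\nu).
\]
Integrate over $\nu \in (0,\mu)$ and use \eqref{eq:margin}:
\[
F_{n-1}(\mu) - F_{n-1}(0) \leq Cnt^p + \tfrac12\big(F_n(\mu) - F_n(0)\big).
\]
Finally, $|F_n - F_{n-1}| \leq C\Lambda^2 \leq nt^p$ on $[0,\mu]$, and the theorem follows.
\end{proof}

\subsection{Risk Lower Bounds}\label{sec:risk}

The two theorems below are stated in the original coordinates on $B^d$, and hold for every choice of minimizer in \eqref{eq:lse}. The first is the bias bound.

\begin{thm}\label{thm:bias}
Let $d \geq 5$ and $0 < \gamma < 2/(d(q+1))$. Let $H^4 = n^{-2/d - (q-1)\gamma}$ and $f^*(x) = H^2\cos(x \cdot e_1/H)$. With probability tending to one, for all $0 \leq M \leq n^\gamma/\log n$,
\[
\|\widehat f_M - f^*\|_n^2 \geq cH^4 \qquad \text{and} \qquad \int_{B^d} (\widehat f_M - f^*)^2 \geq \frac{cH^4}{\log n}.
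\]
\end{thm}

\begin{proof}
We work in the dilated coordinates, where $f^* = H^2\cos(x \cdot e_1/R)$. Put $s := t^{p-q} \leq \Lambda^2$, so that $s^{1-d/4} = t^p$. By the Efron--Stein inequality, $Z(\xi + \mu g)$ and $Z_s$ have variance at most $Cn\Lambda^4$. Combining \eqref{eq:scales}, Theorem \ref{thm:smooth} and Lemma \ref{lem:complexity}(i), we find that with probability tending to one there is $w \in \mK$ with $|w| \leq s$ on $\Omega$ and
\begin{equation}\label{eq:w}
Z(\xi + \mu g) \leq \ip{\xi}{w} + Cnt^p.
\end{equation}
With probability tending to one, we also have
\begin{equation}\label{eq:affine}
\ip{g}{f^*} \geq cnH^2, \qquad |\ip{\xi + \mu g}{P}| \leq \sqrt n\log n\,\|P\|_n \quad \text{for all affine } P.
\end{equation}
The first bound holds because $g = \psi + o(1)$. The second holds because $\int gP = 0$ and the affine functions have dimension $d+1$. None of these events depends on $M$.

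Write $\widehat f = \widehat f_M$ and $\omega := M\Lambda^{-2}$. Since $\mu H^2 = t^{p-1}\Lambda^{-2}$, the bound on $M$ says that $\omega t^p \leq \mu H^2/\log n$. Suppose that $\|\widehat f - f^*\|_n \leq c_1H^2$ for a small constant $c_1$. Then $\ip{g}{\widehat f} \geq cnH^2$ and $\|\widehat f\|_n \leq 2H^2$. Moreover $\widehat f - J_0\widehat f \in \omega\mK_0$, so $\|J_0\widehat f\|_n \leq 2H^2 + \omega\Lambda^2$. By \eqref{eq:w} and \eqref{eq:affine},
\begin{align*}
\ip{\xi}{\widehat f} + \mu\ip{g}{\widehat f} &\leq \omega\ip{\xi}{w} + C\omega nt^p + \sqrt n\log n\,(2H^2 + \omega\Lambda^2) \\
&\leq \omega\ip{\xi}{w} + o(\mu nH^2),
\end{align*}
where we used \eqref{eq:scales} and $\mu \geq t^p\Lambda^{-2}$. Hence $\ip{\xi}{\omega w - \widehat f} \geq c\mu nH^2$.

On the other hand, $\widehat f$ is a projection onto the convex set $\omega\mK$, which contains $\omega w$. Therefore
\[
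\ip{\xi}{\omega w - \widehat f} \leq \ip{\widehat f - f^*}{\omega w - \widehat f} \leq c_1 nH^2(\omega s + 2H^2).
\]
But $H^2/\mu \asymp t^{q-p} \to 0$, and $\omega s/\mu \leq H^2t^{-q} \asymp (t^{q+1}\Lambda^2)^{-1/2} \to 0$. This contradiction proves the first bound.

For the second bound, let $e := \widehat f - f^* \in (M+1)\Lambda^{-2}\mK$ and $0 < \rho \leq 1$. Compare $e$ with its jet on each set $B(x_i, \rho) \cap \Omega$, and use the equivalence of norms on affine functions. For a regular design this gives
\begin{equation}\label{eq:transfer}
\|e\|_n^2 \leq C\rho^{-d}\,\frac{\log n}{n}\int_\Omega e^2 + C\rho^4(M+1)^2\Lambda^{-4}.
\end{equation}
Take $\rho = 1$. The last term is $O(H^4/(tR^2)^2) = o(H^4)$, and the second bound follows.
\end{proof}

Because $\gamma$ may be arbitrarily small, Theorem \ref{thm:bias} shows that radii of size $n^{o(1)}$ have worst-case squared error at least $n^{-2/d - o(1)}$ in every dimension $d \geq 5$. Larger radii overfit, and we arrive at the main result.

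\begin{thm}\label{thm:main}
Let $d \geq 5$, let $q$ be as in \eqref{eq:pq}, and let $\alpha > \dfrac{4q}{d(q+1)}$. There are functions $f^* = f^*_n$, with $|f^*|$, $|\nabla f^*|$ and $\Lip(\nabla f^*)$ all at most one, such that with probability tending to one
\[
\inf_{M \geq 0} \|\widehat f_M - f^*\|_n^2 \geq n^{-\alpha} \qquad \text{and} \qquad \inf_{0 \leq M \leq n^{2/d}} \int_{B^d} (\widehat f_M - f^*)^2 \geq n^{-\alpha}.
\]
If $d \geq 46$, then $\alpha$ can be chosen smaller than the minimax exponent $4/(d+4)$.
\end{thm}

\begin{proof}
Take $f^*$ from Theorem \ref{thm:bias}, and let $M \geq 2$, $\omega = M\Lambda^{-2}$ and $e = \widehat f_M - f^*$. As in \eqref{eq:bumps}, with probability tending to one the bumps at the solitary points give $\phi \in \mK$ with $|\phi| \leq 1$ and $\ip{\xi}{\phi} \geq cn$. Also $\sum \xi_i^2 \leq 2n$ with probability tending to one. For $\theta = c\min(\omega, 1)$ with $c$ small, the function $f^* + \theta\phi$ is feasible in \eqref{eq:lse}. Comparing empirical risks gives
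\[
2\ip{\xi}{e} \geq 2\theta\ip{\xi}{\phi} - n\theta^2 \geq cn\theta.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:overfit}
\|\widehat f_M - f^*\|_n^2 \geq c\min\big(M^2n^{-4/d},\, 1\big) \qquad \text{for all } M \geq 2.
\end{equation}
If also $M \leq n^{2/d}$, then \eqref{eq:transfer} with a small constant $\rho$ gives the same bound in $L^2(B^d)$, divided by $\log n$.

Use Theorem \ref{thm:bias} for $M \leq n^\gamma/\log n$, and \eqref{eq:overfit} for larger $M$. Up to logarithms, the squared error is at least the smaller of $n^{-2/d - (q-1)\gamma}$ and $n^{-4/d + 2\gamma}$. As $\gamma$ increases to $2/(d(q+1))$, both exponents tend to $-4q/(d(q+1))$. This proves the two bounds.

Finally, $4q/(d(q+1)) < 4/(d+4)$ exactly when $q < d/4$. The number $q$ decreases with $d$, and at $d = 46$ it equals $\frac{73}{7}\cdot\frac{46}{42} < 11.5$.
\end{proof}

\section{Discussion}

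We have shown that for $d \geq 46$ the whole path of $C^{1,1}$ least squares estimators misses the minimax rate by a power of $n$. Small radii fail to follow a signal that is well above the statistical noise level, and large radii fit the noise. No intermediate radius avoids both effects, so no penalty or selection rule can repair the estimator. Since $q \to 9$ as $d \to \infty$, the exponent of the sample size needed for a given accuracy is asymptotically at least $10/9$ times the minimax one. For the particular choice $M = n^{1/(2d)}$ of \cite{ghmnx}, the elementary bound \eqref{eq:overfit} already gives squared error at least $cn^{-3/d}$, which is suboptimal for $d > 12$.

Two questions remain open. The first is the exact critical dimension. For $5 \leq d \leq 45$ our results exclude radii below a small power of $n$, but they do not exclude all radii. If the cost of bending a near-optimal function were quadratic in its curvature, one would expect a squared bias of order $n^{-2/d}/M$. Together with \eqref{eq:overfit}, this would give a lower bound of order $n^{-8/(3d)}$ and rule out every $d \geq 9$. We have not proved this. The second question is whether Theorem \ref{thm:main} extends to $C^{m-1,1}(\R^d)$ for $m \geq 3$. Our proof relies on Wells' explicit extension, and we know of no substitute for it at higher order.

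\end{document}
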